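\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{cite}

\newcommand{\HB}{\textit{HoloBeam}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\sinc}{sinc}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}

\begin{document}

\title{HoloBeam Revisited: A Short Proof of the Error Bound for
Beamforming in Holographic Metasurface Transceivers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Holographic Metasurface Transceiver (HMT) has to find the direction of
its user from a limited number of noisy pilots. Ghosh, Hanawal and
Zlatanov introduced the fixed-budget bandit algorithm \HB{} for this
task and bounded its error probability using tail inequalities for
non-central Chi-squared variables. We prove their bound, with its
constants, from one Gaussian integral, Markov's inequality and a
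geometric series. Two beams are compared through the difference of their
received energies, and a single estimate covers every batch of both
phases. The shorter argument also gives more. The prefactor, which was
logarithmic in the number of beams, becomes an absolute constant, and
the fourth power of the signal-to-noise ratio in the denominator of the
exponent becomes a first power. We further show that the original bound
survives the integer rounding that the original analysis ignores.
\end{abstract}

\section{Introduction}
Links at millimeter and TeraHertz frequencies need narrow beams, and an
HMT forms them with a dense sheet of phase-shifting elements. In the far
field, two parameters determine the beam. Their best values depend on
the unknown direction of the user, so they have to be inferred from the
received signal strength (RSS) of pilots.

The \HB{} algorithm of Ghosh, Hanawal and Zlatanov \cite{holobeam}
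restricts parameter $i\in\{1,2\}$ to a grid of $K_i$ points and
repeatedly discards a third of the candidates. The main result of
\cite{holobeam} is that, after $n$ pilots, it misses the best grid point
with probability at most
\begin{equation}
\label{eq:old}
4\sum_{i=1}^2\Big[(L_i-1)e^{-x_i}+2e^{-K_ix_i}\Big],
\end{equation}
where
\begin{equation}
\label{eq:Lx}
L_i=\frac{\log_2(K_i/3)}{\log_2(3/2)},\quad
x_i=\frac{n\Delta_i^2}{1296\,\sigma^4(1+3G/\sigma^2)^4}.
\end{equation}
Here $\Delta_i$ is the smallest gap in mean RSS between neighbouring
grid points, $\sigma^2$ is the noise power and $G$ is the peak signal
power.

We give a short, self-contained proof of this result. It rests on two
observations. First, the difference of two RSS samples is easier to
control than either sample alone. In its moment generating function
(MGF), the denominators $1-t$ and $1+t$ combine, and only a quadratic in
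$t$ remains to be minimized. Second, a batch with $j$ candidates
receives at least $n/(2j)$ pilots and has to resolve a gap of at least
$j\Delta_i/3$. Its error exponent is therefore at least proportional to
$j$, so the batch errors are dominated by a geometric series.

The paper contributes the following.
\begin{itemize}
\item We prove \eqref{eq:old} without any imported tail inequality and
without splitting the batches into ranges.
\item The same proof gives the smaller bound
$4\sum_i\exp\{-n\Delta_i^2/(96\sigma^2(\sigma^2+2G))\}$.
\item As a supplement, we prove \eqref{eq:old} when the numbers of
batches, candidates and pilots are all integers.
\end{itemize}

\section{Related Work}
The four-point elimination rule comes from the Line Search Elimination
algorithm of Yu and Mannor \cite{yu}. Ghosh, Rahman, Hanawal and
Zlatanov \cite{ub3} gave it a fixed-budget schedule, which \HB{} runs
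once per parameter, and \cite{fbbaub} treats general unimodal bandits
with a fixed budget. The guarantees in \cite{holobeam,ub3,fbbaub} all
have a prefactor logarithmic in the number of arms. More recent results
on unimodal bandits, with fixed confidence \cite{poiani} or through a
reduction to it \cite{fc2fb}, concern other algorithms.

The closest work is the proof in \cite{holobeam}, the only proof of
\eqref{eq:old} that we know. It identifies the laws of the empirical
means using \cite{hmt}, passes to a doubly non-central $F$ ratio, and
splits the error event at a tuned threshold. It then applies two tail
theorems from \cite{tails} and reconciles their exponents. The first two
batches, the middle batches and the last batch are estimated separately.
None of these steps is needed here. We do retain from \cite{holobeam}
the reason why the mean RSS is unimodal, and from \cite{holobeam,ub3}
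the union bound over batches and the reduction of a batch to pairwise
comparisons. We reprove all three.

Our tools are classical. Lemma~\ref{lem:pair} is an instance of
Chernoff's method \cite{chernoff}, whose use on a difference of energies
is familiar from square-law detection \cite{proakis}. Liu \emph{et al.}
\cite{liu} obtained large-deviation rates for pairwise beam comparisons
with a matched-filter statistic. Summing geometrically decreasing
failure probabilities over rounds is standard in elimination algorithms
\cite{evendar}. Our contribution is the direct route from these tools to
\eqref{eq:old}.

Secs.~\ref{sec:model}--\ref{sec:algo} recall the model, the grid and the
algorithm. Sec.~\ref{sec:analysis} states the results,
Sec.~\ref{sec:conc} concludes, and Sec.~\ref{sec:app} contains the
proofs.

\section{Channel Model and Channel Estimation}
\label{sec:model}
\subsection{Channel Model}
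We use the far-field model of \cite{holobeam}. Let $\kappa_1,\kappa_2$
be the side lengths of the HMT in wavelengths (written $K_x,K_y$ there),
and let $\alpha_1,\alpha_2\in[-1,1]$ describe the direction of the user.
With phase-shifting parameters $(\beta_1,\beta_2)$, the noiseless
received pilot is a complex number $h=h(\beta_1,\beta_2)$ with
\begin{equation}
\label{eq:h}
|h|^2=G\prod_{i=1}^2\sinc^2\big(\pi\kappa_i(\alpha_i-\beta_i)\big)\le G,
\end{equation}
where $\sinc y=(\sin y)/y$ and $\sinc 0=1$.

\subsection{Channel Estimation}
Each pilot yields one RSS sample $r=|h+\zeta|^2$. The noise $\zeta$ is
circularly symmetric complex Gaussian with variance $\sigma^2$ and is
drawn independently for each pilot. The mean RSS is
$\mu(\beta_1,\beta_2)=|h|^2+\sigma^2$. Throughout, we put
\[
V=\sigma^2(\sigma^2+2G).
\]

\section{Discretizing the Phase-Shifting Parameters}
\subsection{The Grid}
Parameter $i$ takes the $K_i=\lceil2\kappa_i\rceil+1$ values
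$\beta_i^k=-1+(k-1)/\kappa_i$, $1\le k\le K_i$. We identify each value
with its index $k$. On this scale the user is at
$u_i=1+\kappa_i(1+\alpha_i)$. Let $k_i^*$ be an index nearest to $u_i$.
Given an initial value $\beta_2^0$, define
\[
\mu_1(k)=\mu(\beta_1^k,\beta_2^0),\qquad
\mu_2(k)=\mu(\beta_1^{k_1^*},\beta_2^k).
\]

\begin{lem}
\label{lem:uni}
Whatever the value of the other parameter, the mean RSS at $\beta_i^k$
is non-decreasing in $k$ for $k\le k_i^*$ and non-increasing for
$k\ge k_i^*$. In particular, $(k_1^*,k_2^*)$ maximizes it over the grid.
\end{lem}
\begin{proof}
See Sec.~\ref{app:uni}.
\end{proof}

\subsection{Problem Formulation}
After $n$ pilots, the HMT outputs indices $(\hat k_1,\hat k_2)$. We
bound
\[
P_e=\Pr\big((\hat k_1,\hat k_2)\ne(k_1^*,k_2^*)\big)
\]
in terms of the gaps
\begin{equation}
\label{eq:gap}
\Delta_i=\min_k|\mu_i(k)-\mu_i(k-1)|.
\end{equation}
The minimum is over $2\le k\le K_i-1$, and also over $k=K_i$ if
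$k_i^*\ge K_i-1$. Thus every gap adjacent to $k_i^*$ is included.

\section{The Algorithm}
\label{sec:algo}
\HB{} \cite{holobeam} runs Algorithm~\ref{alg} twice. Phase~1 holds
$\beta_2$ at $\beta_2^0$ and returns $\hat k_1$. Phase~2 holds $\beta_1$
at $\beta_1^{\hat k_1}$ and returns $\hat k_2$. Each phase spends $n/2$
pilots over $L+1$ batches, and batch $l$ receives
\begin{equation}
\label{eq:N}
N^l=\frac n6\Big(\frac23\Big)^{L+1-\max\{l,3\}}
\ge\frac n6\Big(\frac23\Big)^{s}.
\end{equation}
Here and below, $s=L+1-l$ is the number of later batches. We write $m_l$
for the number of pilots per probe in batch $l$.

\begin{algorithm}[h]
\caption{Phase $i$ of \HB{} \cite{holobeam}}
\label{alg}
\begin{algorithmic}[1]
\STATE $\mathcal A_1\leftarrow\{1,\dots,K_i\}$. Write
$j_l=|\mathcal A_l|$.
\FOR{$l=1$ to $L$}
\STATE Let the probes $A,B,C,D$ be the elements of $\mathcal A_l$ of
ranks $1$, $\lceil j_l/3\rceil$, $\lfloor2j_l/3\rfloor$, $j_l$.
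\STATE Average $N^l/4$ fresh RSS samples at each probe.
\IF{$A$ or $B$ has the largest average}
\STATE $\mathcal A_{l+1}\leftarrow\{A,\dots,C\}$
\ELSE
\STATE $\mathcal A_{l+1}\leftarrow\{B,\dots,D\}$
\ENDIF
\ENDFOR
\STATE Share $N^{L+1}$ fresh pilots equally among $\mathcal A_{L+1}$.
Return the index $\hat k_i$ with the largest average.
\end{algorithmic}
\end{algorithm}

The theorem of \cite{holobeam} is stated and proved with rounding
suppressed. That is, $L=L_i$ and the pilot counts are treated as
integers, each batch keeps two thirds of its candidates until three
remain, and $B$ and $C$ are at least $j_l/3$ steps apart:
\begin{equation}
\label{eq:conv}
j_l=3(3/2)^s,\qquad C-B\ge j_l/3,\qquad m_l\ge N^l/4.
\end{equation}
Theorem~\ref{thm} uses the same convention.
Proposition~\ref{prop} dispenses with it.

\section{Analysis}
\label{sec:analysis}
The noise enters the analysis through one inequality.

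\begin{lem}
\label{lem:pair}
Take $m$ RSS samples from each of two beams with mean RSS $\mu>\mu'$,
and let $\hat\mu,\hat\mu'$ be the respective averages. Then
\[
\Pr(\hat\mu'\ge\hat\mu)\le\exp\Big\{-\frac{m(\mu-\mu')^2}{4V}\Big\}.
\]
\end{lem}
\begin{proof}
See Sec.~\ref{app:pair}.
\end{proof}

\begin{thm}
\label{thm}
Let $K_i\ge5$ and $\Delta_i>0$ for $i=1,2$, and let $n>K_1+K_2$. Under
the convention \eqref{eq:conv}, \HB{} satisfies
\begin{align}
P_e&\le4\sum_{i=1}^2\exp\Big\{-\frac{n\Delta_i^2}{96V}\Big\}
\label{eq:new}\\
&\le4\sum_{i=1}^2\Big[(L_i-1)e^{-x_i}+2e^{-K_ix_i}\Big],
\label{eq:main}
\end{align}
with $L_i$ and $x_i$ as in \eqref{eq:Lx}.
\end{thm}
\begin{proof}
See Sec.~\ref{app:thm}.
\end{proof}

The bound \eqref{eq:main} is Theorem~1 of \cite{holobeam}. The bound
\eqref{eq:new} has no factor $\log K_i$, and it behaves better in the
signal-to-noise ratio $\rho=G/\sigma^2$. For a fixed direction of the
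user, $\Delta_i$ is proportional to $G$. Hence $x_i$ is proportional to
$\rho^2/(1+3\rho)^4$, which vanishes as $\rho\to\infty$. The exponent in
\eqref{eq:new} is proportional to $\rho^2/(1+2\rho)$, which grows
without bound.

Three details of the statement in \cite{holobeam} need comment.

\emph{The target and $\mu_2$.} As in the proof there, an error means
missing the best grid point. In that proof, $\mu_2$ is taken at the grid
value of $\beta_1$ held in phase~2. By \eqref{eq:h} and
Lemma~\ref{lem:uni}, our choice $\beta_1^{k_1^*}$ gives the largest
$\Delta_2$ among these values, and so the strongest claim.

\emph{The grid size.} The condition $K_i\ge5$ is implicit in
\cite{holobeam}. For $K_i\le4$ we have $L_i<1$, and the $i$th summand of
\eqref{eq:main} is negative for large $n$.

\emph{The last gap.} In words, \cite{holobeam} defines $\Delta_i$ as a
minimum over all neighbouring pairs. That minimum is at most
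\eqref{eq:gap}, so Theorem~\ref{thm} covers it. The formula printed
there omits $k=K_i$, and agrees with \eqref{eq:gap} whenever
$k_i^*\le K_i-2$. The omission cannot be allowed in general. Take
$2\kappa_1\in\mathbb Z$, $2u_2\notin\mathbb Z$, $\beta_2^0$ on the grid,
and $u_1=K_1-\frac12\pm\epsilon$. These two instances have different
optima. For fixed $n$, the total variation distance between their
observations vanishes as $\epsilon\to0$, so one of them has
$P_e\ge\frac12-o(1)$. All the other gaps stay bounded away from zero, so
without the last gap \eqref{eq:main} would fail for large $n$.

We next remove the convention \eqref{eq:conv}. By \emph{integer} \HB{}
we mean Algorithm~\ref{alg} with $L=\lfloor L_i\rfloor$, with the pilots
per probe rounded down, and with all survivors probed in the last batch.
When $j_l=4$, line~3 gives $B=C$, and we take $C=B+1$ instead. Ties, and
batches without pilots, are decided arbitrarily.

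\begin{prop}
\label{prop}
Let $K_i\ge5$ and $\Delta_i>0$ for $i=1,2$. For every $n$, the error
probability of integer \HB{} is at most \eqref{eq:main}. If
$n\ge6\max_iK_i$, it is also at most
$4\sum_i\exp\{-n\Delta_i^2/(1152V)\}$.
\end{prop}
\begin{proof}
See Sec.~\ref{app:prop}.
\end{proof}

\section{Conclusion and Future Work}
\label{sec:conc}
The error bound of \HB{} follows from a Chernoff bound on the difference
of two energies and from the fact that the batch exponents grow with the
number of candidates. The resulting guarantee has a constant prefactor
and improves with pilot power. Like the original, it measures every
comparison by the smallest gap on the grid, which typically lies among
the far side lobes. A natural next step is a bound in terms of the gaps
that each batch actually meets.

\section{Appendix}
\label{sec:app}
Subsections A--C form the complete proof of Theorem~\ref{thm}.
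Subsection D is needed only for Proposition~\ref{prop}.

\subsection{Proof of Lemma \ref{lem:uni}}
\label{app:uni}
\begin{proof}
At $\beta_i^k$, the $i$th factor in \eqref{eq:h} is
$\sinc^2(\pi(u_i-k))$. It takes its largest possible value $1$ if
$k=u_i$, and otherwise equals $\sin^2(\pi u_i)/(\pi^2(u_i-k)^2)$,
because $k$ is an integer. So it does not increase with $|u_i-k|$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:pair}}
\label{app:pair}
\begin{proof}
The claim is invariant under scaling, so let $\sigma=1$ and $V=1+2G$.
For real $t<1$, completing the square gives
\[
\E e^{t|h+\zeta|^2}
=\frac1\pi\int_{\mathbb C}e^{t|z|^2-|z-h|^2}\,d^2z
=\frac{e^{t|h|^2/(1-t)}}{1-t}.
\]
Let $r,r'$ be independent samples from the two beams. Their signal
powers $a=\mu-1$ and $b=\mu'-1$ lie in $[0,G]$. For $0<t<1$,
\begin{align*}
\E e^{t(r'-r)}
&=\frac1{1-t^2}\exp\Big\{\frac{t^2(a+b)-t(a-b)}{1-t^2}\Big\}\\
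&\le\exp\Big\{\frac{t^2V-t(a-b)}{1-t^2}\Big\},
\end{align*}
since $\frac1{1-t^2}=1+\frac{t^2}{1-t^2}\le\exp\{\frac{t^2}{1-t^2}\}$
and $1+a+b\le V$. Choose $t=(a-b)/(2V)\in(0,1)$. The numerator becomes
$-(a-b)^2/(4V)<0$, so $\E e^{t(r'-r)}\le e^{-(a-b)^2/(4V)}$. Markov's
inequality and independence give
$\Pr(\hat\mu'\ge\hat\mu)\le(\E e^{t(r'-r)})^m$, which proves the claim.
\end{proof}

\subsection{Proof of Theorem \ref{thm}}
\label{app:thm}
\begin{proof}
If \HB{} errs, then either phase~1 errs, or phase~1 is correct and
phase~2 errs. So fix a phase $i$, condition on $\hat k_1=k_1^*$ if
$i=2$, and drop the index $i$. Let $p_l$ be the conditional probability
that batch $l$ discards $k^*$, given any history with
$k^*\in\mathcal A_l$.

\textbf{One batch.} Let $l\le L$. If $B\le k^*\le C$, then $k^*$
survives. If $k^*<B$, it is discarded only if the average at $C$ or at
$D$ is at least the average at $B$. By Lemma~\ref{lem:uni} and
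\eqref{eq:gap}, which applies because $C<D\le K$,
\[
\mu(D)\le\mu(C)\le\mu(B)-(C-B)\Delta.
\]
The case $k^*>C$ is the mirror image. In the last batch, $k^*$ has
$j_{L+1}-1$ rivals, each with mean at most $\mu(k^*)-\Delta$. The
samples are fresh, so Lemma~\ref{lem:pair} gives
\begin{equation}
\label{eq:batch}
p_l\le
\begin{cases}
2e^{-m_l(C-B)^2\Delta^2/(4V)},& l\le L,\\
(j_l-1)e^{-m_l\Delta^2/(4V)},& l=L+1.
\end{cases}
\end{equation}

\textbf{All batches.} Put $q=e^{-n\Delta^2/(96V)}$. By \eqref{eq:N} and
\eqref{eq:conv}, $m_lj_l\ge n/8$ and $j_{L+1}=3$. Both lines of
\eqref{eq:batch} therefore give
\[
p_l\le2e^{-m_l(j_l/3)^2\Delta^2/(4V)}\le2q^{j_l/3}\le2q^{1+s/2},
\]
where the last step uses $j_l/3=(3/2)^s\ge1+s/2$. If $q\le1/4$, summing
over $s\ge0$ shows that the phase errs with probability at most
$2q/(1-\sqrt q)\le4q$. If $q>1/4$, the bound $4q$ is trivial. This
proves \eqref{eq:new}.

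Finally, $V\le\sigma^4(1+3G/\sigma^2)^4$ and $1296/96>6$, so
$q\le e^{-6x}$. If $K\ge7$, then $L\ge2$ and $4q\le4(L-1)e^{-x}$. If
$K\in\{5,6\}$, then $L\ge1$ and $4q\le8e^{-Kx}$. This proves
\eqref{eq:main}.
\end{proof}

\subsection{Proof of Proposition \ref{prop}}
\label{app:prop}
\begin{proof}
The derivation of \eqref{eq:batch} did not use \eqref{eq:conv}, so only
the counting changes. We drop the index $i$ except in $L_i$, and now
$L=\lfloor L_i\rfloor\ge1$.

\textbf{Small budgets.} Suppose that $n<6K$ in some phase. By
Lemma~\ref{lem:uni}, the gaps between neighbours sum to at most $2G$, so
$\Delta\le2G/(K-2)\le4G/K$. Then $Kx\le96/1296<1$, and \eqref{eq:main}
exceeds $8/e>1$. We may thus assume that $n\ge6K$ in both phases.

\textbf{Candidates.} If $l\le L$ and $j_l\ge3$, then $B<C<D$, and
$j_{l+1}$ equals $\lfloor2j_l/3\rfloor$ or $\lfloor2j_l/3\rfloor+1$.
Hence
\[
j_{l+1}+2\ge\tfrac23(j_l+2),\qquad j_{l+1}-3\le\tfrac23(j_l-3).
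\]
Since $3\le(2/3)^LK<9/2$, induction gives $j_l+2\ge3(3/2)^s$, which
keeps $j_l\ge3$ for all $l\le L$. It also gives $j_{L+1}\le7$. From
$C-B\ge(j_l-4)/3$ and $C-B\ge1$ we obtain
\[
9(C-B)\ge(j_l-4)+6\ge3(3/2)^s.
\]

\textbf{Pilots.} We have
$N^l\ge N^1=\frac{3n}8(2/3)^L\ge\frac{9n}{8K}>4$ and
$N^{L+1}\ge n/6\ge K$. So each probe is due at least one pilot, and
rounding down loses at most half of its share. By \eqref{eq:N},
$m_l\ge\frac n{48}(2/3)^s$ for $l\le L$, and $m_{L+1}\ge n/84$.

\textbf{Summation.} Put $Q=e^{-n\Delta^2/(1152V)}\le e^{-x}$. Now
\eqref{eq:batch} gives $p_l\le2Q^{(3/2)^{s-1}}$ for $l\le L$, and
$p_{L+1}\le6Q^3$. Note that $(3/2)^v\ge v+\frac14$ for integers
$v\ge2$. If $Q\le1/4$, the phase therefore errs with probability at most
\[
2Q+2Q^{3/2}+\frac{2Q^{9/4}}{1-Q}+6Q^3
\le\big(2+1+\tfrac12+\tfrac38\big)Q\le4Q.
\]
For $Q>1/4$ the bound $4Q$ is trivial. This proves the second claim.

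If $K\ge7$, then $4Q\le4(L_i-1)e^{-x}$. If $K\in\{5,6\}$, there are two
batches, each with $n/4$ pilots and at most five probes. Then
$m_l\ge n/40$, and \eqref{eq:batch} bounds the error of the phase by
$6e^{-n\Delta^2/(160V)}\le8e^{-Kx}$. This proves the first claim.
\end{proof}

\end{document}
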